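# Sharp Action-Maximization Bounds for Deep Radial-Basis Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) repeatedly maximizes a learned function over actions. With a deep radial-basis value function (RBVF), this maximum is approximated by the best of $N$ centroids. Asadi et al. (2021) bounded the resulting gap by $\mathcal O(e^{-\beta})$, where $\beta$ is the inverse smoothing parameter. For centroids separated by $\delta$, their argument gives the rate $e^{-\beta\delta}$. We show that the true worst-case rate is $e^{-\sqrt2\,\beta\delta}$ in every Euclidean dimension $d\ge2$, and we give a formula for the exact leading constant. This constant never exceeds the kissing number of $\mathbb R^{d-1}$, however many centroids there are, and that bound is optimal for $d=2,3,4,5,9,25$. We also remove the separation assumption. On a ball of diameter $D$, the worst-case gap is then a fraction $1-\Theta_d\big((1+\min\{\log N,\beta D\})^{-(d-1)/4}\big)$ of the range of centroid values.

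## Introduction

An RL agent that acts greedily, or learns by bootstrapping, has to solve $\max_a\widehat Q(s,a;\theta)$ at every step. When actions are continuous this is a non-convex problem, and any error in solving it enters both the policy and the learning target.

One response is to restrict the function class, for example to functions that are quadratic (Gu et al. 2016) or concave (Amos, Xu, and Kolter 2017) in the action. Another is wire fitting (Baird and Klopf 1993), recently developed for deep RL by Korkmaz et al. (2025). Its interpolation weights depend on the values in a way that forces the maximum onto a control point.

Asadi et al. (2021) proposed deep RBVFs, which average centroid values with weights that decay exponentially in distance. Their main theorem says that searching the centroids is exact in one dimension and loses at most $\mathcal O(e^{-\beta})$ in higher dimensions. The proof adapts a softmax estimate of Song, Parr, and Carin (2019). Later work uses the same guarantee (Rammohan et al. 2021), and we know of no sharper upper bound and no lower bound.

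Related questions arise outside RL. Gaussian mixtures can have extra modes in higher dimensions, though not on the line (Edelsbrunner, Fasy, and Rote 2013). In potential theory, a weak domination principle extends an inequality between potentials from the support of a measure to the whole space, up to a constant (see Grigor'yan and Verbitsky 2017). Kissing numbers appear in best constants for averaging and maximal operators (Aldaz 2018). These results do not bound the gap of an RBVF, but we borrow the viewpoint of the domination principle.

We determine the worst-case gap in two regimes. For separated centroids, we improve the exponent by a factor of $\sqrt2$, prove that it cannot be improved further, and identify the leading constant. For arbitrary centroids, we prove upper and lower bounds of matching order in $N$ and $\beta$.

## Background

Q-learning moves $\widehat Q(s,a;\theta)$ toward the observed reward plus $\gamma\max_{a'}\widehat Q(s',a';\theta)$. In a deep RBVF, a network maps the state to centroid locations $a_1,\dots,a_N$ in the action space $\mathcal A\subseteq\mathbb R^d$ and to centroid values $v_1,\dots,v_N\in\mathbb R$. All our results hold state by state, so we drop $s$ and $\theta$ and write

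$$
Q(a):=\frac{\sum_{i=1}^N e^{-\beta\|a-a_i\|}\,v_i}{\sum_{i=1}^N e^{-\beta\|a-a_i\|}},\qquad \beta>0 .
$$

The norm is Euclidean unless stated otherwise. Define

$$
Q_c:=\max_iQ(a_i),\qquad \operatorname{gap}:=\sup_{a\in\mathcal A}Q(a)-Q_c,
$$

$$
\Delta:=\max_iv_i-\min_iv_i,\qquad \delta:=\min_{i\ne j}\|a_i-a_j\| .
$$

We assume $\Delta>0$, since otherwise $Q$ is constant. If $v_1$ is the largest value, the proof of Asadi et al. gives

$$
\operatorname{gap}\le v_1-Q(a_1)\le\Delta\sum_{i\ge2}\frac1{1+e^{\beta\|a_1-a_i\|}}\le(N-1)\,\Delta\,e^{-\beta\delta}. \tag{1}
$$

Their $\mathcal O(e^{-\beta})$ corresponds to $\delta=1$. Some length scale has to appear, because shrinking the picture and increasing $\beta$ by the same factor changes nothing.

The *kissing number* $\tau_m$ is the largest number of unit vectors in $\mathbb R^m$ with pairwise distances at least $1$. The *lattice kissing number* $\tau_m^{\rm lat}\le\tau_m$ is the largest number of shortest nonzero vectors of a lattice in $\mathbb R^m$. For $m=1,2,3,4,8,24$ the two are equal, with values $2,6,12,24,240,196560$ (Conway and Sloane 1999; Musin 2008).

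## The Action-Maximization Gap

Bound (1) compares the best centroid with $v_1$, a value that $Q$ never attains. A low-valued neighbor that lowers $Q$ at $a_1$ also lowers it at other actions, and (1) ignores this. Accounting for it cancels the whole term of order $e^{-\beta\delta}$. All proofs are deferred to the Appendix.

**Theorem 1.** *For every dimension, every RBVF with distinct centroids, and every $\beta>0$:*

1. *If at most one centroid value exceeds $Q_c$, then $\operatorname{gap}=0$. In particular, this holds when the largest value exceeds all others by $\mu>0$ and $\beta\delta\ge\log\big((N-1)\Delta/\mu\big)$.*
2. *In all cases,*
$$\operatorname{gap}\le\tfrac43N^3\,\Delta\,e^{-\sqrt2\,\beta\delta}.$$

The first part shows that the hard cases are near-ties among the top values. The second part covers them, with no condition on the values. Its proof uses the separation only for pairs in which at least one centroid has value above $Q_c$.

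We next show that $\sqrt2$ is optimal, and that the factor $N^3$ can be replaced asymptotically by a constant depending only on $d$. Let $G_{d,N}(r)$ be the supremum of $\operatorname{gap}/\Delta$ over RBVFs on $\mathbb R^d$ with at most $N$ centroids and $\beta\delta\ge r$. We allow $N=\infty$, meaning any finite number of centroids. By rescaling, every action space with nonempty interior gives the same supremum.

Put $\omega:=1/\sqrt2$ and define

$$
\kappa(d,N):=\sup\ \sum_{i\in I}\ \sum_{j:\ \|y_i-y_j\|=1}p_i^{\,\omega}\,p_j^{\,1-\omega}. \tag{2}
$$

The supremum is over points $y_1,\dots,y_n\in\mathbb R^{d-1}$ with pairwise distances at least $1$, positive weights $p_1,\dots,p_n$ summing to $1$, and nonempty sets $I\subseteq\{1,\dots,n\}$ with $n+|I|\le N$.

**Theorem 2.** *For every $d\ge2$ and $3\le N\le\infty$,*

$$
\lim_{r\to\infty}e^{\sqrt2\,r}\,G_{d,N}(r)=\kappa(d,N).
$$

*Moreover, $0<\kappa(d,N)\le\min\{N-2,\tau_{d-1}\}$ and $\kappa(d,\infty)\ge\tau^{\rm lat}_{d-1}$.*

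Thus, in a fixed dimension and as $\beta\delta\to\infty$,

$$
\operatorname{gap}\le\big(\tau_{d-1}+o(1)\big)\,\Delta\,e^{-\sqrt2\,\beta\delta},
$$

uniformly over the number, locations, and values of the centroids. In six dimensions the optimal constant is explicit:

| $d$ | 2 | 3 | 4 | 5 | 9 | 25 |
|---|---|---|---|---|---|---|
| $\kappa(d,\infty)$ | 2 | 6 | 12 | 24 | 240 | 196560 |

These results concern large $\beta\delta$. For instance, the explicit bound in Theorem 1 falls below the right side of (1) once $\beta\delta$ exceeds roughly $5\log N$. A learned RBVF need not be in this regime, since nothing in its training keeps the centroids apart. The last theorem makes no assumption on $\delta$.

**Theorem 3.** *For every $d\ge2$ there is a constant $C_d$ with the following property. Let $N\ge2$, $\beta>0$, $D>0$, and $\Lambda:=1+\min\{\log N,\beta D\}$.*

1. *If $\mathcal A$ has diameter at most $D$, every RBVF with at most $N$ centroids satisfies*
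$$\operatorname{gap}\le\big(1-C_d^{-1}\Lambda^{-(d-1)/4}\big)\Delta .$$
2. *If $\mathcal A$ is a ball of diameter $D$, some RBVF with at most $N$ distinct centroids satisfies*
$$\operatorname{gap}\ge\big(1-C_d\,\Lambda^{-(d-1)/4}\big)\Delta .$$

So no bound that decays with $\beta$ holds uniformly over centroid locations. When $\beta$ and $N$ are both large, centroid search can miss almost the entire range of values, already for $d=2$. This is a worst-case statement, and we do not claim that training produces such configurations.

## Examples

Two small RBVFs illustrate the exponent. In both, $q:=e^{-\beta\delta}$.

### A Square

Place the value $0$ at $(0,0)$ and $(\delta,0)$, and the value $1$ at $(0,\delta)$ and $(\delta,\delta)$. Then $Q_c=(1+q)/(1+2q+q^{\sqrt2})$, while $Q(0,h)\to1/(1+q)$ as $h\to\infty$. On $\mathcal A=\mathbb R^2$,

$$
\operatorname{gap}\ge\frac{q^{\sqrt2}-q^2}{(1+q)(1+2q+q^{\sqrt2})}=(1+o(1))\,e^{-\sqrt2\,\beta\delta}.
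$$

The contribution of the sides cancels to first order, and that of the diagonal remains. The proof of Theorem 2 shows that, asymptotically, only such right isosceles triangles contribute. The actions that realize this rate are far from the centroids in units of $\delta$.

### The Role of the Euclidean Norm

Now use the $\ell_1$ norm. Place the value $0$ at $(0,0)$, and the value $1$ at $(\delta,0)$ and $(0,\delta)$. For small $q$ we have $Q_c=1-q/(1+q+q^2)$, while $Q(\delta,\delta)=1-q/(2+q)$. The gap is at least $(\frac12+o(1))e^{-\beta\delta}$. Hence an argument that uses only the triangle inequality cannot improve the exponent in (1).

## Conclusion

For separated centroids, the worst-case error of centroid search decays as $e^{-\sqrt2\beta\delta}$. Its leading constant is set by a packing problem in one dimension fewer, and it stays bounded as centroids are added. Without separation, the worst-case error approaches the full range of values at the rate given by Theorem 3. A large $\beta$ therefore guarantees accurate maximization only together with some control on the centroids.

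## Future Work

We have not found the best power of $N$ in Theorem 1. It is at least $1$, since a regular simplex in (2) gives $\kappa(d,N)\ge\lfloor N/2\rfloor-1$ when $d\ge N/2$. We have also not optimized the dependence on $d$ in Theorem 3. On the empirical side, the results suggest testing a penalty that keeps high-valued centroids away from the others during training.

## Appendix

### Notation and a Basic Inequality

Fix an action $a$ and write

$$
\rho_i=\|a-a_i\|,\quad w_i=e^{-\beta\rho_i},\quad Z=\sum_iw_i,\quad p_i=\frac{w_i}Z,\quad R_{ij}=\|a_i-a_j\|,\quad K_{ij}=e^{-\beta R_{ij}}.
$$

Let $\nu_i$ be a unit vector with $a-a_i=\rho_i\nu_i$. The *detour* incurred by going from $a_b$ to $a$ through $a_i$ is

$$
\eta_{bi}:=R_{bi}+\rho_i-\rho_b\ge0,\qquad\text{so that}\qquad K_{bi}w_i=e^{-\beta\eta_{bi}}w_b\le w_b. \tag{3}
$$

We have $\rho_i\ge\langle a-a_i,\nu_b\rangle=\rho_b-\langle a_i-a_b,\nu_b\rangle$. This gives the first inequality below, and expanding the square gives the second:

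$$
\langle a_i-a_b,\nu_b\rangle\ge\rho_b-\rho_i=R_{bi}-\eta_{bi},\qquad \|a_i-a_b-R_{bi}\nu_b\|^2\le2R_{bi}\eta_{bi}. \tag{4}
$$

Let $c_i=v_i-Q_c$, so that $|c_i|\le\Delta$ and $Q(a)-Q_c=\sum_ic_ip_i$. Let $P=\{i:c_i>0\}$ and $B=\{i:c_i<0\}$. The inequality $Q(a_i)\le Q_c$ reads

$$
\sum_{j\in P}K_{ij}c_j\le\sum_{b\in B}K_{bi}|c_b|\qquad\text{for every } i. \tag{5}
$$

For $i\in P$, the left side is at least $c_i$. Multiply by $w_i$, sum over $i\in P$, and subtract $\sum_{b\in B}|c_b|w_b$. With $x_+=\max\{x,0\}$, this yields

$$
Q(a)-Q_c\le\frac{\Delta}{Z}\sum_{b\in B}\Big(\sum_{i\in P}K_{bi}w_i-w_b\Big)_+ . \tag{6}
$$

We also use the standard volume bound: a ball of radius $\varrho$ in $\mathbb R^m$ contains at most $(1+2\varrho/\varepsilon)^m$ points with pairwise distances at least $\varepsilon$.

### Proof of Theorem 1

If $|P|\le1$, every term in (6) vanishes by (3), so the gap is zero. Under the stated condition on $\beta\delta$, (1) gives $Q_c\ge\max_iv_i-\mu$, and therefore $|P|\le1$. This proves the first part.

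For the second part, assume $k:=|P|\ge2$. Put $r=\beta\delta$, and rescale so that $\beta=1$ and the separation is $r$. Set $g=\log(9k^2)$ and $L=\sqrt2\,r-g$. We claim that for every $b\in B$,

$$
\sum_{i\in P}(K_{bi}-e^{-L})\,w_i\le w_b. \tag{7}
$$

Given (7), each term of the sum over $B$ in (6) is at most $e^{-L}Z$. Hence $\operatorname{gap}\le9k^2(N-k)\Delta e^{-\sqrt2r}$, and the theorem follows from $k^2(N-k)\le4N^3/27$.

Suppose that (7) fails for some $b$. Abbreviate $R_i=R_{bi}$, $\eta_i=\eta_{bi}$ and $z_i=a_i-a_b$, and let $J=\{i\in P:R_i<L\}$. Dropping the nonpositive terms and using (3), we get

$$
\sum_{i\in J}q_i>1,\qquad\text{where } q_i:=e^{-\eta_i}(1-e^{R_i-L}).
$$

In particular $J$ is nonempty, so $r<L<\sqrt2r$ and $g<(\sqrt2-1)r$. Let $\pi_i=q_i/\sum_{j\in J}q_j$. Let $H$ be the entropy of $\pi$, and let a bar denote the average under $\pi$. We bound the average detour from both sides.

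*Upper bound.* Since $\pi_i<q_i$ and $\log(1-x)\le-x$, we have $\eta_i<\log(1/\pi_i)-e^{R_i-L}$. Jensen's inequality then gives

$$
\bar\eta<H-e^{\bar R-L}. \tag{8}
$$

*Lower bound.* Let $\sigma=1-\sum_i\pi_i^2$. For distinct $i,j\in J$ we have $\|z_i-z_j\|\ge r$ and $|R_i-R_j|\le L-r$. Also $\|\bar z\|\ge\bar R-\bar\eta$ by (4). Therefore

$$
\begin{aligned}
\frac\sigma2\big(r^2-(L-r)^2\big)&\le\frac12\sum_{i,j}\pi_i\pi_j\big(\|z_i-z_j\|^2-(R_i-R_j)^2\big)\\
&=\bar R^2-\|\bar z\|^2\le2\bar R\,(\bar R-\|\bar z\|)\le2\bar R\,\bar\eta .
\end{aligned}
$$

That is, $\bar\eta\ge\lambda\sigma/2$, where $\lambda:=\big(r^2-(L-r)^2\big)/(2\bar R)$.

We need two estimates of $\lambda$. First, $\bar R\le L$ and $g<(\sqrt2-1)r$ give

$$
\lambda\ge r-\frac L2=\frac{(\sqrt2-1)r}{\sqrt2}+\frac g2>\Big(\frac1{\sqrt2}+\frac12\Big)g>\frac65\,g. \tag{9}
$$

Second, the function $x\mapsto x+\big(r^2-(L-r)^2\big)/(2x)$ is increasing for $x\ge r$, so

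$$
\bar R+\lambda\ge r+\frac{r^2-(\sqrt2-1)^2r^2}{2r}=\sqrt2\,r=L+g .
$$

Combining this with (8) and $\bar\eta\ge\lambda\sigma/2$, we obtain

$$
H-\frac{\lambda\sigma}2>e^{g-\lambda}. \tag{10}
$$

*Contradiction.* The left side of (10) is, up to sign and an additive constant, the free-energy functional of the mean-field Potts model (Ellis and Wang 1990). We bound it directly. Let $t=1-\max_i\pi_i$, which is positive by (10). Then

$$
H\le t\log\frac{e(k-1)}t,\qquad\sigma\ge t,\qquad\sigma\ge2t(1-t).
$$

The first bound spreads the mass $t$ evenly over $k-1$ indices and uses $-(1-t)\log(1-t)\le t$. The others follow from $\sum_i\pi_i^2\le1-t$ and $\sum_i\pi_i^2\le(1-t)^2+t^2$.

By (10) we have $H>\lambda t/2$, and so $t<e(k-1)e^{-\lambda/2}$. Using $\lambda e^{-\lambda/12}\le12/e$ and (9),

$$
\lambda t<12(k-1)e^{-5\lambda/12}\le12(k-1)e^{-g/2}=4-\frac4k\le\log(9k).
$$

The last step holds because $\log(k/4)\ge1-4/k$ and $\log36>3$. Now put $u=(k-1)e^{-\lambda(1-t)}$. From $\sigma\ge2t(1-t)$ and $\log(ex)\le x$,

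$$
H-\frac{\lambda\sigma}2\le t\log\frac{eu}t\le u<9k^2e^{-\lambda}=e^{g-\lambda}.
$$

This contradicts (10), and so proves (7). ∎

### Proof of Theorem 2

**Bounds on $\kappa$.** Join $i$ and $j$ when $\|y_i-y_j\|=1$. Every degree in this graph is at most $\tau_{d-1}$ and at most $n-1\le N-2$. Since $p_i^\omega p_j^{1-\omega}\le\omega p_i+(1-\omega)p_j$, the sum in (2) is at most $\sum_i\deg(i)\,p_i$. This proves the upper bound. Two points at distance $1$, with $|I|=1$, show that $\kappa>0$.

Next take the points in a large ball of a lattice with minimal distance $1$. Let $p$ be uniform and let $I$ contain every index. The sum in (2) is then the average degree, which tends to the kissing number of the lattice as the ball grows.

**Lower bound on $G_{d,N}$.** Fix $y$, $p$ and $I$ as in (2). Take $\beta=1$ and let $r\to\infty$. Use the centroids

$$
a_j=(ry_j,\ \log p_j)\quad(1\le j\le n),\qquad a_i'=(ry_i,\ \log p_i-r)\quad(i\in I).
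$$

There are at most $N$ of them, and their pairwise distances are at least $r$. Give each $a_i'$ the value $-1$. Give the $a_j$ the values $v_j$ that solve

$$
\sum_{l=1}^ne^{-\|a_j-a_l\|}v_l=f_j:=\sum_{i\in I}e^{-\|a_j-a_i'\|}\qquad(1\le j\le n).
$$

The matrix of this system is the identity plus $\mathcal O(e^{-r})$, and $f_j=\mathcal O(e^{-r})$. For large $r$ it therefore has a solution, and $v_j=f_j+\mathcal O(e^{-2r})$. By construction $Q(a_j)=0$, while $Q(a_i')=-1+o(1)$. Hence $Q_c=0$ and $\Delta=1+o(1)$.

For fixed $r$, let $a=(0,h)$ and $h\to\infty$. The normalized weights become proportional to the exponential of the last coordinate, so

$$
\lim_{h\to\infty}Q(0,h)=\frac{\sum_jp_jv_j-e^{-r}\sum_{i\in I}p_i}{1+e^{-r}\sum_{i\in I}p_i}.
$$

The terms with $j=i$ in $\sum_jp_jf_j$ cancel the negative term. The numerator thus equals

$$
\sum_{i\in I}\sum_{j\ne i}p_je^{-\|a_j-a_i'\|}+\mathcal O(e^{-2r}).
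$$

If $\|y_i-y_j\|=1$, then

$$
\|a_j-a_i'\|=\sqrt{r^2+\big(r+\log(p_j/p_i)\big)^2}=\sqrt2\,r+\omega\log(p_j/p_i)+o(1).
$$

Such a pair contributes $(1+o(1))\,p_i^\omega p_j^{1-\omega}e^{-\sqrt2r}$, and all other pairs contribute positive amounts. Therefore $\liminf e^{\sqrt2r}G_{d,N}(r)\ge\kappa(d,N)$.

**Upper bound for finite $N$.** From here on, rescale so that $\beta=r$ and all distances between centroids are at least $1$. Define

$$
F:=\sum_b\Big(\sum_{i\ne b}K_{bi}p_i-p_b\Big)_+,
$$

where both indices run over all centroids. Let $\Phi_N(r)$ be the supremum of $F$ over all actions and all such configurations of at most $N$ centroids. By (6), $G_{d,N}(r)\le\Phi_N(r)$. We show that

$$
\limsup_{r\to\infty}e^{\sqrt2r}\,\Phi_N(r)\le\kappa(d,N). \tag{11}
$$

Take a sequence of configurations and actions, with $r\to\infty$, along which $e^{\sqrt2r}F$ tends to this limit superior. After passing to a subsequence, we may assume the following:

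- The number of centroids is constant.
- All $p_i$ and $\nu_i$ converge, and all $\rho_i$ and $R_{ij}$ converge in $[0,\infty]$.
- Whenever $R_{ij}$ stays bounded, $a_i-a_j$ and $\rho_i-\rho_j$ converge.

A star denotes a limit. Let $S=\{i:p_i^*>0\}$. Since $p_j=p_ie^{-r(\rho_j-\rho_i)}$, we have $\rho_j-\rho_i=\mathcal O(1/r)$ for $i,j\in S$.

*Step 1: a contributing centroid has exactly one neighbor in the direction of the action.* Let $J_b=\{i\ne b:R_{bi}^*\le\sqrt2\}$ and

$$
E_b:=\Big(\sum_{i\in J_b}K_{bi}p_i-p_b\Big)_+=p_b\Big(\sum_{i\in J_b}e^{-r\eta_{bi}}-1\Big)_+ .
$$

Then $F\le\sum_bE_b+o(e^{-\sqrt2r})$. Along a further subsequence, each $E_b$ is always zero or always positive. Consider a $b$ of the second kind.

Some $i\in J_b$ must have $\eta_{bi}^*=0$, since otherwise the last sum would tend to $0$. If a second index $j\in J_b$ had $\eta_{bj}^*=0$, then (4) would give $R_{ij}^*=|R_{bi}^*-R_{bj}^*|\le\sqrt2-1<1$, which is impossible. So $i=i(b)$ is unique, and the other terms $e^{-r\eta_{bj}}$ are exponentially small in $r$. As the sum exceeds $1$, the detour $\eta_{bi}$ is exponentially small too. By (3) and (4),

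$$
a_i-a_b=R_{bi}\nu_b+o(1/r),\qquad\rho_b-\rho_i=R_{bi}+o(1/r),\qquad E_b\le\sum_{j\in J_b\setminus\{i\}}K_{bj}p_j. \tag{12}
$$

*Step 2: the size of each remaining term.* Fix $j\in J_b\setminus\{i\}$. Put $u=\rho_j-\rho_i$, which has a finite limit, and

$$
T:=e^{\sqrt2r}K_{bj}p_j=e^{r(\sqrt2-R_{bj})}p_j .
$$

If $u^*\ge\frac12$, then $p_j\le e^{-ru}$ and $R_{bj}\ge1$ give $T\le e^{r(\sqrt2-1-u)}\to0$. Suppose instead that $u^*<\frac12$. By (4) and (12), $\langle a_j-a_b,\nu_b\rangle\ge R_{bi}-u-o(1/r)$. Expanding $R_{ij}^2=\|(a_j-a_b)-(a_i-a_b)\|^2$ with (12) gives

$$
R_{bj}^2\ge R_{ij}^2+R_{bi}^2-2R_{bi}u-o(1/r)\ge2-2u-o(1/r). \tag{13}
$$

The second inequality holds because $x^2-2xu$ is increasing for $x\ge1$ when $u\le\frac12$. It follows that

$$
\sqrt2-R_{bj}\le\phi\,u+o(1/r),\qquad\text{where }\phi:=\frac2{\sqrt2+\sqrt{2-2u}} .
$$

Since $e^{ru}=p_i/p_j$, this says that $T\le(1+o(1))\,p_i^{\phi}p_j^{1-\phi}$. Here $\phi^*\in(0,1)$, so $T\to0$ unless $i$ and $j$ both lie in $S$.

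If they both lie in $S$, call the triple $(b,i,j)$ *surviving*. Then $u\to0$ and $\phi\to\omega$, so

$$
\limsup T\le(p_i^*)^\omega(p_j^*)^{1-\omega}. \tag{14}
$$

Moreover, (13) gives $2\ge(R_{bj}^*)^2\ge(R_{ij}^*)^2+(R_{bi}^*)^2\ge2$. Hence $R_{ij}^*=R_{bi}^*=1$ and $R_{bj}^*=\sqrt2$. In the limit, the triangle has a right angle at $a_i$.

*Step 3: the limit is a configuration in $\mathbb R^{d-1}$.* If no triple survives, then $e^{\sqrt2r}F\to0$ and (11) holds. Assume that one does. For any indices $i,l$, the law of cosines gives

$$
\rho_l^2-\rho_i^2=R_{il}^2-2\rho_i\langle\nu_i,a_l-a_i\rangle. \tag{15}
$$

For a surviving triple $(b,i,j)$, (12) gives $\rho_i\nu_i=a-a_i=\rho_i\nu_b+o(1)$, and the right angle gives $\langle\nu_b,a_j-a_i\rangle\to0$. If $\rho_i^*$ were finite, the limit of (15) with $l=j$ would read $0=1$. So $\rho_i\to\infty$, and consequently $\nu_i^*=\nu_b^*$ and $a_i-a_b\to\nu_i^*$.

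Because centroids are separated, this last limit shows that $i$ determines $b$ among surviving triples. Also $b\notin S$, since $\rho_b-\rho_i\to1$. Let $I\subseteq S$ be the set of middle indices of surviving triples. It is in bijection with a set of centroids outside $S$, so $|S|+|I|\le N$.

The distances $\rho_i$ with $i\in S$ differ by $o(1)$, so all of them tend to infinity. Partition $S$ into classes under the equivalence relation $R_{il}^*<\infty$. For $i,l$ in one class, dividing (15) by $\rho_i$ shows that $\langle\nu_i,a_l-a_i\rangle\to0$. After translation, each class therefore converges to a subset of a hyperplane.

Place isometric copies of these limits far apart in $\mathbb R^{d-1}$. This gives points $(y_i)_{i\in S}$ with pairwise distances at least $1$, and with $\|y_i-y_j\|=1$ for every surviving triple. The data $(y,p^*,I)$ are admissible in (2). Distinct surviving triples give distinct pairs $(i,j)$, so summing (14) proves (11).

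**Upper bound for $N=\infty$.** We reduce to finite $N$ by averaging over balls. For any finite configuration with separation at least $1$, let

$$
E_b':=\Big(\sum_{i:\ 0<R_{bi}\le2}K_{bi}w_i-w_b\Big)_+ .
$$

For $r\ge1$ and each $i$, the volume bound gives

$$
\sum_{b:\,R_{bi}>2}K_{bi}\le\sum_{m\ge2}(2m+3)^de^{-rm}=\mathcal O_d(e^{-2r}).
$$

Hence $F\le Z^{-1}\sum_bE_b'+\mathcal O_d(e^{-2r})$.

Fix an integer $M\ge1$ and put $N_M=(2M+5)^d$. For any $x\in\mathbb R^d$, at most $N_M$ centroids lie within distance $M+2$ of $x$. Applying the definition of $\Phi_{N_M}$ to these centroids, with the same action, gives

$$
\sum_{b:\ \|a_b-x\|\le M}E_b'\le\Phi_{N_M}(r)\sum_{i:\ \|a_i-x\|\le M+2}w_i .
$$

Integrating over $x$ yields $M^d\sum_bE_b'\le(M+2)^d\,\Phi_{N_M}(r)\,Z$. Together with (11),

$$
\limsup_{r\to\infty}e^{\sqrt2r}G_{d,\infty}(r)\le(1+2/M)^d\,\kappa(d,N_M)\le(1+2/M)^d\,\kappa(d,\infty).
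$$

Letting $M\to\infty$ completes the proof. ∎

### Proof of Theorem 3

Rescale so that $\beta=1$, and write $D$ for the rescaled diameter. Put $\alpha=(d-1)/2$. Throughout, $C$ and all implied constants depend only on $d$, and $C$ may change from line to line.

**A domination inequality.** Fix $a\in\mathcal A$ and let $\ell_b=\rho_b-\min_i\rho_i$. We first prove that

$$
\sum_{j\in P}c_jw_j\le C\sum_{b\in B}|c_b|\,w_b\,(1+\ell_b)^\alpha . \tag{16}
$$

We use a greedy selection, as in classical covering lemmas. Scan $P$ in order of nondecreasing $\rho_j$, and keep $j$ unless $\eta_{ji}\le1$ for some $i$ already kept. Let $U$ be the set of kept indices. Distinct $i,j\in U$ satisfy $R_{ij}-|\rho_i-\rho_j|>1$. By (3), every $j\in P$ has some $i\in U$, possibly $j$ itself, with $w_j\le eK_{ij}w_i$. Using (5) and then (3),

$$
\sum_{j\in P}c_jw_j\le e\sum_{i\in U}w_i\sum_{j\in P}K_{ij}c_j\le e\sum_{b\in B}|c_b|\,w_b\sum_{i\in U}e^{-\eta_{bi}}. \tag{17}
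$$

Fix $b\in B$. Write $a-a_i=x_i\nu_b+y_i$ with $y_i\perp\nu_b$, and let $t_i=\rho_i-x_i$. Since $\rho_b-R_{bi}\le x_i\le\rho_i$, we have $0\le t_i\le\eta_{bi}$. From (4) and $R_{bi}\le\eta_{bi}+\ell_b$, we have $\|y_i\|^2\le2\eta_{bi}(\eta_{bi}+\ell_b)$. For distinct $i,j\in U$,

$$
1<R_{ij}-|\rho_i-\rho_j|\le\|y_i-y_j\|+|x_i-x_j|-|\rho_i-\rho_j|\le\|y_i-y_j\|+|t_i-t_j| .
$$

For an integer $m\ge1$, we count the indices $i\in U$ with $\eta_{bi}\le m$. Cover $[0,m]$ by $2m$ intervals of length $\frac12$. Among the indices whose $t_i$ lies in one interval, the vectors $y_i$ are $\frac12$-separated. They also lie in a $(d-1)$-dimensional ball of radius $\sqrt{2m(m+\ell_b)}$. The count is therefore at most

$$
2m\Big(1+4\sqrt{2m(m+\ell_b)}\Big)^{d-1}\le2m\,(7m)^{d-1}(1+\ell_b)^\alpha .
$$

Multiplying by $e^{1-m}$ and summing over $m$ gives $\sum_{i\in U}e^{-\eta_{bi}}\le C(1+\ell_b)^\alpha$. With (17), this proves (16).

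**First part.** Normalize so that $\min_iv_i=0$ and $\max_iv_i=1$. Write $Q(a)-Q_c=1-\varepsilon$. We must show that $\varepsilon\ge C^{-1}\Lambda^{-\alpha/2}$, so we may assume $\varepsilon\le\frac12$.

Since $Q$ takes values in $[0,1]$, both $Q_c\le\varepsilon$ and $1-Q(a)\le\varepsilon$. For $b\in B$, it follows that $|c_b|\le\varepsilon$ and $v_b\le\frac12$. Hence $\frac12\sum_{b\in B}p_b\le1-Q(a)\le\varepsilon$. By (16),

$$
\frac12\le Q(a)-Q_c\le\sum_{j\in P}c_jp_j\le C\varepsilon\sum_{b\in B}p_b(1+\ell_b)^\alpha .
$$

We split the last sum in two. We always have $\ell_b\le D$, so the terms with $\ell_b\le2\log N$ satisfy $1+\ell_b\le2\Lambda$. They total at most $2\varepsilon(2\Lambda)^\alpha$. Since $p_b\le e^{-\ell_b}$, each other term is at most $Ce^{-\ell_b/2}\le C/N$, and these total at most $C$. Therefore $1\le C(\varepsilon^2\Lambda^\alpha+\varepsilon)$. As $\Lambda\ge1$, this gives $\varepsilon\ge C^{-1}\Lambda^{-\alpha/2}$.

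**Second part.** The gap is nonnegative, so for bounded $\Lambda$ the claim follows by enlarging $C_d$. Assume that $\Lambda$ is large in terms of $d$, and set

$$
n=\lfloor\sqrt\Lambda/2\rfloor,\qquad L=n^2,\qquad k=n^{d-1},\qquad m=\lceil\sqrt k\,e^L\rceil .
$$

Place $k$ centroids of value $1$ at the points $(y,0)$ with $y\in\{1,\dots,n\}^{d-1}$. Place $m$ centroids of value $0$ at distinct points within distance $1$ of $(0,-L)$. Consider the action $a=(0,L)$.

Because $L\le\Lambda/4$ and $\Lambda$ is large, $k+m\le e^{\Lambda-1}\le N$. All the points lie within distance $L+1<(\Lambda-1)/2\le D/2$ of the origin, which we take as the center of $\mathcal A$. Since $\|y\|^2\le dL$, the distance from each $(y,0)$ to $(0,\pm L)$ lies in $[L,L+d/2]$.

At a given point, let $W_1$ and $W_0$ be the total unnormalized weights of the centroids of value $1$ and $0$, so that $Q=W_1/(W_0+W_1)$.

- At a centroid of value $1$, we have $W_1\le\sum_{y\in\mathbb Z^{d-1}}e^{-\|y\|}\le C$ and $W_0\ge me^{-L-d/2-1}\ge\sqrt k/C$.
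- At a centroid of value $0$, we have $W_1\le ke^{1-L}\le C$ and $W_0\ge me^{-2}\ge\sqrt k/C$.
- At the action $a$, we have $W_1\ge ke^{-L-d/2}$ and $W_0\le me^{1-2L}\le C\sqrt k\,e^{-L}$.

The first two cases give $Q_c\le C/\sqrt k$, and the third gives $Q(a)\ge1-C/\sqrt k$. Since $\Delta=1$ and $\sqrt k\ge C^{-1}\Lambda^{(d-1)/4}$, the gap is at least $1-C\Lambda^{-(d-1)/4}$. ∎
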